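\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern,microtype,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathop{\rm Pr}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\setlist[enumerate]{label=(\roman*),nosep,topsep=3pt}
\title{\bfseries When Individually Safe Warnings Raise Accident Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{ding} proves that the unsubsidized safety warnings of a single artificial intelligence (AI) laboratory lower expected accident risk, even when they lead a rival to accelerate. We determine how far this guarantee extends to $n$ laboratories. The laboratories hold independent information and report simultaneously, mitigation is additive, and the rival would not accelerate on its prior even if it ignored the hazard. The guarantee can fail with two laboratories, and it can fail in the only equilibrium in which both ever warn. For general reporting costs we find the exact worst case. The least upper bound on the rise in accident probability is $d\,[1-n(1-\beta)^{1-1/n}+(n-1)(1-\beta)]$, where $d$ is the risk added by acceleration and $\beta$ is the ratio of the rival's prior gain from accelerating to its cost once a hazard is confirmed. Under Ding's assumption of widely dispersed uniform costs, the guarantee holds for all remaining parameters if and only if $\sum_i p_i/(4+p_i)\le1$, where $p_i$ is the probability that laboratory $i$ has evidence. It therefore always holds for five laboratories and can fail for six. We also find the smallest reach at which an equally rewarded confidential channel restores the guarantee for all cost distributions and subsidies.
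\end{abstract}

\section{Introduction}
In April 2026, Anthropic announced that an unreleased model had found serious flaws in common software, and OpenAI soon widened a cybersecurity access program of its own. \citet{ding} uses this episode to motivate a theory in which a warning helps defenders but also tells a rival that it may be falling behind. The theory contains a reassuring result. A laboratory that shares in the accident and receives no outside reward speaks only if the mitigation it obtains exceeds the risk from the pursuit it provokes. Voluntary warnings must then make the accident less likely, whatever the distribution of reporting costs.

The theory has one potential sender, whereas the industry has several developers evaluating their own models. Does the guarantee survive when each of them can warn? Its premise does. In the equilibria we study, every warning that is sent lowers the accident probability, given the sender's information and the strategies of the others. But a laboratory counts only the pursuit for which it is pivotal. If two laboratories warn and either warning would have moved the rival, neither counts the resulting acceleration. The question is how much risk can go uncounted in equilibrium.

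We answer it with matching bounds and examples, for laboratories that hold independent information, report simultaneously, and contribute additively to mitigation. First, for general reporting costs, the rise in accident probability is less than $d\,\Phi_n(\beta)$, and no smaller bound is valid (Theorems~\ref{th:bound} and~\ref{th:sharp}). Here $d$ is the risk added by pursuit, and $\beta<1$ measures how close the rival is to pursuing on its prior. The function $\Phi_n$ vanishes at $n=1$, which is Ding's guarantee, and is positive for every $n\ge2$. For $\beta\le1/2$, the bound is approached in economies with only one equilibrium in which every laboratory sometimes warns. No reporting subsidy changes that equilibrium.

Second, Ding's baseline assumes that costs are uniform on an interval wider than all of the sender's other stakes combined. His safety argument makes no use of that assumption, but with several senders it becomes decisive. On that domain the guarantee holds for all remaining parameters exactly when $\sum_i p_i/(4+p_i)\le1$, where $p_i$ is laboratory $i$'s probability of having evidence (Theorem~\ref{th:five}). Five laboratories always satisfy this condition, and six need not.

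Third, we locate the corresponding boundaries in two variants. A confidential channel that pays the same reward as a public warning restores the guarantee in all economies exactly when it delivers at least a fraction $\Phi_n(\beta)/\beta$ of public mitigation (Proposition~\ref{prop:conf}). If all laboratories instead observe the same hazard, then on Ding's cost domain, and among equilibria in which complete silence is not pursued, the guarantee holds for three laboratories and can fail for four (Proposition~\ref{prop:common}).

\section{Related literature}
The closest work is \citet{ding}, which builds on the theory of disclosure with proprietary costs \citep{verrecchia,wagenhofer}. We take from it the payoffs, the selection against advanced senders, the participation constraint behind its Proposition~2, and the idea that an equally rewarded confidential channel limits pursuit. All of its results concern one sender. \citet{kartik} study several senders with disclosure costs and show that adding a sender can harm the receiver. Their senders have payoffs linear in the receiver's belief, and they distinguish their mechanism from pivotality. \citet{fudenberg} and \citet{gan} study how laboratories exposed to a shared hazard choose their pace. We know of no earlier bound on the accident risk created by the warnings of several senders.

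A second literature concerns pivotality. The idea that agents who are seldom pivotal can jointly cause an outcome that each would avoid alone is well known; \citet{falk} study it experimentally. It differs from the unilateralist's curse of \citet{bostrom}, which rests on errors of judgment. \citet{mailath} and \citet{alnajjar} bound from above how pivotal many players can be. \citet{gradwohl} extend such bounds and show that all players' effects can vanish without monotonicity or full independence. We need bounds from below, so the monotonicity of the rival's strategy has to be derived from equilibrium.

Lower bounds on total influence are isoperimetric inequalities; see \citet{ellis} for the biased cube. The one we use follows from the projection inequality of \citet{loomis}, and we claim no novelty for it as a geometric fact. Summing individual incentive constraints to bound an equilibrium loss is the standard method in the study of the price of anarchy, where independence of types is also known to matter \citep{roughgarden}. Our contribution is the reduction of the disclosure game to this geometry, the exact boundaries that result, and the equilibria that show them to be sharp.

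\section{Environment}
There are $n$ laboratories and one rival, $B$. Laboratory $i$ privately observes whether it has verifiable evidence of a hazard, $r_i\in\{0,1\}$, its progress $t_i\in\{L,H\}$, and a reporting cost $k_i\ge0$. Write
\[
p_i=\Prob(r_i=1),\qquad q_i=\Prob(t_i=H\mid r_i=1),\qquad q_{0i}=\Prob(t_i=H\mid r_i=0),
\]
with $0<p_i<1$ and $0<q_{0i}<q_i<1$. The cost is independent of $(r_i,t_i)$ and has a continuous distribution function $F_i$, with $F_i(0)=0$ and $F_i(k)>0$ for $k>0$. Except in Section~\ref{sec:common}, the triples $(r_i,t_i,k_i)$ are independent across laboratories.

Laboratories with evidence simultaneously choose whether to warn, and the others must be silent. The rival observes the set $W$ of laboratories that warned and then chooses whether to accelerate, $a\in\{0,1\}$. Let $r=\max_i r_i$. An accident shared by all firms occurs with probability
\[
\pi=\pi^0(r_1,\dots,r_n)+d_ra-\sum_{i\in W}\sigma_i,\qquad d\equiv d_1>d_0\ge0,\quad\sigma_i>0,
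\]
and parameters are such that $\pi\in[0,1]$.

\paragraph{The competitor.} Acceleration changes $B$'s payoff by $v(t)-c-hr$, where $t=(t_1,\dots,t_n)$ and $h>0$. The commercial gain $v$ is nondecreasing in each laboratory's progress. It is normalized to zero when no laboratory is advanced and is positive otherwise. For example, it may depend on the leading laboratory or on the number of advanced ones. We maintain
\begin{equation}
\E v<c,\qquad\text{and define}\qquad \beta=\frac{\E v}{c+h}\in(0,1).\label{eq:domain}
\end{equation}
Thus $B$ would not accelerate on its prior even if it ignored the hazard cost $h$.\footnote{For $n=1$, this is somewhat stronger than Ding's assumption that $B$ prefers its planned pace both on the prior and given $r=0$. His numerical example satisfies \eqref{eq:domain}. Under the weaker condition $\E v<c+h\Prob(r=1)$, our upper bounds hold, with the same proofs, for every equilibrium in which complete silence is not pursued.}

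\paragraph{The reporting laboratories.} Laboratory $i$ receives
\[
-L_i\pi-J_{it_i}a+(s_i-k_i)\ind_{\{i\in W\}},\qquad L_i>0,\quad J_{iH}>J_{iL}\ge0,
\]
where $L_i$ is its accident loss, $J_{it}$ its competitive loss, and $s_i\ge0$ an external reward. As in \citet{ding}, set $b_i=L_i\sigma_i+s_i$ and $K_{it}=J_{it}+L_id$. An \emph{economy} is a list of these primitives, and it is \emph{unsubsidized} if every $s_i=0$. It lies in \emph{Ding's cost domain} if
\begin{equation}
k_i\sim U[0,C_i]\quad\text{with}\quad C_i>b_i+K_{iH}\quad\text{for every }i.\label{eq:uniform}
\end{equation}
We impose \eqref{eq:uniform} only where stated.

Equilibrium means perfect Bayesian equilibrium, possibly mixed or asymmetric. Let $z_i=\Prob(i\in W)$, and call laboratory $i$ \emph{active} if $z_i>0$. An equilibrium is \emph{active} if some laboratory is active, and \emph{fully active} if all are. Uniqueness statements ignore sets of cost types of measure zero.

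\section{Equilibrium}
Let $a(W)$ be the probability of pursuit after $W$, and let $V(W)=\E[v\mid W]$. Define
\[
x=\E\,a(W),\qquad y_i=\E\bigl[a(W\cup i)-a(W\setminus i)\bigr],\qquad \mu=\Prob\bigl(V(W)\ge c+h\bigr).
\]
The number $y_i$ is the pursuit for which laboratory $i$ is pivotal. A laboratory with evidence gains $b_i-k_i-K_{it}y_i$ by warning, so it warns with probability $z_{it}=F_i(b_i-K_{it}y_i)$ when its progress is $t$. In particular,
\begin{equation}
y_i\le0\ \Longrightarrow\ z_{iH}\ge z_{iL}>0,\qquad\qquad y_i>0\ \Longrightarrow\ z_{iH}\le z_{iL}.\label{eq:selection}
\end{equation}

Advanced laboratories may withhold more often, so a warning might seem capable of signaling low progress. Equilibrium rules this out. For an active laboratory, let $m_i$ and $\ell_i$ be the probabilities of $t_i=H$ after its warning and after its silence. Let $I$ be the set of active laboratories with $m_i>\ell_i$.

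\begin{lemma}[Monotone pursuit]\label{lem:mono}
In every equilibrium, the following hold on the equilibrium path.
\begin{enumerate}
\item Each active laboratory has $m_i\ge\ell_i>0$ and $y_i\ge0$.
\item $V(W)$ is nondecreasing in $W$ and depends only on $W\cap I$.
\item $a(W)=0$ if $W\cap I=\emptyset$, and $a(W\cup i)\ge a(W)$ for each $i\in I$.
\item $x\le\mu\le\beta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:bounds}. Part (iv) is the familiar limit on how often a Bayesian receiver can be persuaded \citep{kamenica}. Pursuit need not be monotone in the messages of laboratories outside $I$, because an indifferent rival may use them to break ties.

If warnings are impossible, \eqref{eq:domain} implies that $B$ never accelerates. By Lemma~\ref{lem:mono}, equilibrium pursuit occurs only after a warning, and hence only when $r=1$. Allowing warnings therefore changes the ex ante accident probability by
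\begin{equation}
\Delta=dx-\sum_i z_i\sigma_i.\label{eq:change}
\end{equation}
Ding's guarantee says that $\Delta<0$ in an active equilibrium when $n=1$ and $s_1=0$.

\section{Accident risk with several laboratories}
\subsection{The worst case for general reporting costs}
Without a subsidy, an active laboratory reveals that $\sigma_i>dy_i$. Mitigation thus covers $d\sum_i z_iy_i$, while pursuit adds $dx$. With one laboratory these amounts coincide. To measure the gap in general, define for $\mu\in[0,1)$
\[
\Phi_n(\mu)=1-n(1-\mu)^{1-1/n}+(n-1)(1-\mu),\qquad \varphi_n(\mu)=\Phi_n(\mu)/\mu,\qquad\varphi_n(0)=0.
\]
If $n$ independent and equally likely events have a union of probability $\mu$, then $\Phi_n(\mu)$ is the probability that at least two occur. Since $\Phi_n'(\mu)=(n-1)[(1-\mu)^{-1/n}-1]$, the function $\Phi_n$ is nondecreasing and convex, and so $\varphi_n$ is nondecreasing. We have $\Phi_1=0$ and $\Phi_2(\mu)=(1-\sqrt{1-\mu})^2$. As $n$ grows, $\Phi_n$ increases to
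\[
\Phi_\infty(\mu)=\mu+(1-\mu)\log(1-\mu)=\sum_{j\ge2}\frac{\mu^j}{j(j-1)}\le\mu^2 .
\]

\begin{theorem}[What voluntary reporting still guarantees]\label{th:bound}
In an unsubsidized economy with $n$ independent laboratories satisfying \eqref{eq:domain}, every active equilibrium has
\[
\Delta<dx\,\varphi_n(\mu)\le d\,\Phi_n(\beta).
\]
\end{theorem}

\begin{theorem}[The bound cannot be improved]\label{th:sharp}
Fix $n\ge2$, $\bar\beta\in(0,1)$, and $\varepsilon>0$. There is an unsubsidized economy with $n$ identical independent laboratories and $\beta\le\bar\beta$ that has a fully active equilibrium with
\[
\Delta>d\,\bigl(\Phi_n(\bar\beta)-\varepsilon\bigr).
\]
If $\bar\beta\le1/2$, the economy can be chosen so that this is its only fully active equilibrium, and remains so under all rewards $s_i\ge0$.
\end{theorem}

Appendix~\ref{app:bounds} proves the bound, and Appendix~\ref{app:examples} gives the construction. Theorem~\ref{th:bound} says that mitigation offsets at least the fraction $1-\varphi_n(\mu)$ of the risk added by pursuit. The harm is below $d\beta^2$ however many laboratories there are, even if several warnings arrive together almost surely. In the extremal economies, costs and competitive losses are small, all evidence is disclosed, and any one warning triggers pursuit. The laboratories in these economies care almost only about safety.

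The uniqueness in Theorem~\ref{th:sharp} matters for equilibrium selection. \citet[Corollary~1]{ding} eliminates silence by Criterion D1, which attributes an unexpected warning to a low-progress sender. Suppose that $B$ holds this belief here and leaves its beliefs about the other laboratories unchanged. Step~1 in the proof of Lemma~\ref{lem:mono} then gives $y_i\le0$ for an inactive laboratory, whose low-cost types would deviate. Only fully active equilibria remain. In the economies with $\bar\beta\le1/2$, these beliefs therefore select the harmful outcome.

\subsection{Five laboratories, but not six}
The extremal economies violate \eqref{eq:uniform}. When costs are widely dispersed, a laboratory that warns often must be willing to pay a substantial cost, which reveals a substantial safety gain. Overlapping warnings require frequent reporting, so the two effects compete.

\begin{theorem}[The boundary on Ding's cost domain]\label{th:five}
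Fix $n$ and $p_1,\dots,p_n\in(0,1)$. Consider the unsubsidized economies with independent laboratories, these evidence probabilities, and \eqref{eq:domain}--\eqref{eq:uniform}. If
\begin{equation}
\sum_{i=1}^n\frac{p_i}{4+p_i}\le1,\label{eq:frontier}
\end{equation}
then $\Delta<0$ in every active equilibrium of every such economy. If \eqref{eq:frontier} fails, some such economy has a fully active equilibrium with $\Delta>0$.
\end{theorem}

Each term in \eqref{eq:frontier} is below $1/5$, so the guarantee holds whenever $n\le5$. It also holds for any $n$ if the expected number of laboratories with evidence is at most four. When $p_i=p$, the condition is $(n-1)p\le4$, which six laboratories violate exactly when $p>4/5$.

The source of the constant is visible when warnings are rare. Suppose that each laboratory warns with a small probability $z$ and that any warning triggers pursuit. Then $y_i$ is near one, so $\sigma_i$ must be at least about $d$, and \eqref{eq:uniform} makes $C_i/L_i$ at least about $2d$. The marginal reporter reveals a safety gain of at least about $2dz/p$ per warning, or $2ndz^2/p$ in total. The uncounted risk is about $d\binom n2z^2$. The first amount covers the second when $(n-1)p\le4$. Appendix~\ref{app:bounds} proves that no asymmetry, mixing, or higher reporting rate produces an earlier failure, and Appendix~\ref{app:examples} proves the converse.

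\subsection{A confidential channel}
Now give each laboratory with evidence a third option: a report that $B$ does not observe and that lowers risk by $\rho\sigma_i$, where $\rho\in(0,1)$ is the channel's \emph{reach}. It has the same cost $k_i$ and reward $s_i$ as a public warning. We continue to measure $\Delta$ against an economy with no reports of either kind.

\begin{proposition}[The reach that restores safety]\label{prop:conf}
Fix $n$ and $\bar\beta\in(0,1)$, and consider economies with independent laboratories and $\beta\le\bar\beta$. If $\rho\ge\varphi_n(\bar\beta)$, every equilibrium has $\Delta<0$, for all cost distributions and all rewards $s_i\ge0$. If $\rho<\varphi_n(\bar\beta)$, some unsubsidized economy has an equilibrium with $\Delta>0$.
\end{proposition}

With one laboratory, any positive reach is enough, as Ding's analysis of coexisting channels indicates. With several, a narrow channel may go unused while public warnings raise risk. A reach of $\rho\ge\beta$ is sufficient for every $n$. The two parts are proved in Appendices~\ref{app:bounds} and~\ref{app:examples}.

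\subsection{A hazard that every laboratory observes}\label{sec:common}
Return to public warnings alone. Suppose that $r_1=\dots=r_n=r$ with $\Prob(r=1)=p\in(0,1)$, and that the pairs $(t_i,k_i)$ are independent given $r$. The other assumptions, including \eqref{eq:domain}, are retained. A second warning now says nothing new about the hazard, and selection can make it a sign of low progress. Pursuit need no longer be monotone.

\begin{proposition}[Common hazard]\label{prop:common}
Consider unsubsidized economies with a common hazard, and their active equilibria with $a(\emptyset)=0$.
\begin{enumerate}
\item With general costs and $n=2$, the supremum of $\Delta/d$ subject to $\beta\le\bar\beta$ is $\bar\beta$.
\item Under \eqref{eq:uniform}, $\Delta<0$ whenever $n\le3$. For every $n\ge4$, some economy satisfying \eqref{eq:uniform} has a fully active equilibrium of this kind with $\Delta>0$.
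\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:common}. Part (i) shows that Theorem~\ref{th:bound} needs its independence assumption. With a common hazard, mitigation may offset an arbitrarily small share of the risk from pursuit.

\subsection{A numerical illustration}
Take two identical independent laboratories with $p=.4$. As in Ding's example, let $q=.7$, $q_0=.1$, $d=.04$, and $\sigma=.03$. Let $v=1$ if either laboratory is advanced, with $c=.6$ and $h=.1$, so that $\E v=.5644<c$. Finally, set $\pi^0=.1$, $L_i=2500$, $J_L=0$, $J_H=5$, $s_i=0$, and $k_i\sim U[0,1]$. Then $b=75$, $K_L=100$, and $K_H=105$.

Lemma~\ref{lem:full} in Appendix~\ref{app:examples} applies with $\underline z=.3$ and $\delta=1/9$. In the only fully active equilibrium, all evidence is disclosed and every warning is pursued. A laboratory is pivotal with probability $.6$, so its warning changes the accident probability by $.04(.6)-.03=-.006$. Yet
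\[
\Delta=.04(1-.6^2)-2(.4)(.03)=+.0016.
\]
Each warning lowers risk by $.6$ percentage points, while allowing warnings raises it by $.16$ points. Both laboratories would prefer that neither could speak. Here $\beta\approx.806$, so a confidential channel with reach $.39$ makes every equilibrium safe. Table~\ref{tab:bound} gives further values.

\begin{table}[htbp]
\centering\caption{Worst-case harm and the confidential reach that prevents it}\label{tab:bound}
\begin{tabular}{@{}lcccccc@{}}
\toprule
&\multicolumn{3}{c}{Harm in units of $d$, $\Phi_n(\beta)$}&\multicolumn{3}{c}{Required reach, $\varphi_n(\beta)$}\\
\cmidrule(lr){2-4}\cmidrule(l){5-7}
&$n=2$&$n=5$&$n\to\infty$&$n=2$&$n=5$&$n\to\infty$\\\midrule
$\beta=.2$&.011&.017&.021&5.6\%&8.7\%&10.7\%\\
$\beta=.5$&.086&.128&.153&17.2\%&25.7\%&30.7\%\\
$\beta=.9$&.468&.608&.670&51.9\%&67.5\%&74.4\%\\\bottomrule
\end{tabular}
\par\smallskip{\small\textit{Notes.} Independent laboratories and general reporting costs. Entries are rounded.}
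\end{table}

On Ding's cost domain, the construction for Theorem~\ref{th:five} with $n=6$, $p=.95$, $z_i=.05$, and $\sigma=.88d$ gives the small increase $\Delta\approx.0009d$. The harm can be large far from the boundary. With $p$ fixed and $z_i=\lambda/n$, the same construction brings $\Delta/d$ arbitrarily close to $1-(1+\lambda)e^{-\lambda}$ as $n\to\infty$.

\section{Implications for evidence and interpretation}
First, reviewing warnings one at a time cannot establish that a disclosure regime is safe. In the numerical example, an auditor would correctly approve every warning that was sent. The auditor also needs to know how often the rival would have accelerated with any one of the warnings removed.

Second, low reporting costs weaken the inference from voluntary disclosure to safety. The guarantee in Theorem~\ref{th:five} rests on laboratories being willing to pay substantial costs. It need not survive a reform that makes verification cheap, even one that pays no reward.

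Third, the negative results identify what cannot be guaranteed, and they do not estimate harm in any actual industry. We prove uniqueness among fully active equilibria for Theorem~\ref{th:sharp} with $\bar\beta\le1/2$ and for the two-laboratory example. The other harmful equilibria may coexist with safe ones, and we make no claim about their dynamic stability.

\section{Conclusion}
A laboratory's decision to warn reveals that its own warning improves safety. With one laboratory, this settles whether disclosure improves safety. With several independent laboratories, some pursuit is counted by none of them, and the resulting rise in risk can approach but never reach $d\,\Phi_n(\beta)$.

Two conditions remove that possibility. Ding's dispersed uniform costs do so for up to five laboratories, and more generally under \eqref{eq:frontier}. An equally rewarded confidential channel does so for any costs and subsidies once its reach is $\varphi_n(\beta)$. Neither threshold can be relaxed.

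\appendix
\section{Proofs of the safety bounds}\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Since $z_i\le p_i<1$, the sets on the equilibrium path are exactly the sets of active laboratories. After any such set, the posterior on $t$ is a product. Every $\ell_i$ lies in $(0,1)$, because both progress types may lack evidence. By \eqref{eq:selection}, every active laboratory has $m_i<1$. Moreover,
\begin{equation}
y_i\le0\quad\Longrightarrow\quad m_i\ge q_i>\Prob(t_i=H)>\ell_i,\label{eq:news}
\end{equation}
where the last inequality holds because the prior is an average of $m_i$ and $\ell_i$. For an active $i\notin W$,
\begin{equation}
V(W\cup i)-V(W)=(m_i-\ell_i)\,\E\bigl[v(H,t_{-i})-v(L,t_{-i})\mid W\bigr].\label{eq:diff}
\end{equation}
The expectation is positive, since the other laboratories are all of type $L$ with positive posterior probability. Optimality for $B$ gives two implications. If $V(W)>c+h$, then $a(W)=1$, including when $W=\emptyset$. If $W\ne\emptyset$ and $a(W)>0$, then $V(W)\ge c+h$.

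\emph{Step 1. No warning signals low progress.} Suppose that $m_i<\ell_i$. If $i\notin W$ and $a(W\cup i)>0$, then $V(W)>V(W\cup i)\ge c+h$, so $a(W)=1$. Thus $a(W\cup i)\le a(W)$ for all such $W$, and $y_i\le0$. This contradicts \eqref{eq:news}. Hence $m_i\ge\ell_i$, and \eqref{eq:diff} gives (ii).

\emph{Step 2. Pursuit.} If $W\cap I=\emptyset$, then $V(W)=V(\emptyset)\le\E v<c$, so $a(W)=0$. If $i\in I\setminus W$ and $a(W)>0$, then $W\neq\emptyset$ and $V(W\cup i)>V(W)\ge c+h$, so $a(W\cup i)=1$. This proves (iii) and gives $y_i\ge0$ on $I$. An active laboratory outside $I$ has $y_i>0$ by \eqref{eq:news}, which completes (i). Finally, $a(W)>0$ requires $V(W)\ge c+h$, so $x\le\mu$. Markov's inequality gives $\mu\le\beta$.
\end{proof}

Call a family $U$ of subsets of $I$ a \emph{trigger} if it is closed under taking supersets in $I$ and does not contain $\emptyset$. With $X=W\cap I$, write
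\[
P(U)=\Prob(X\in U),\qquad y_i(U)=\Prob(X\cup i\in U,\ X\setminus i\notin U).
\]
Equilibrium pursuit is a mixture of triggers. To see this, draw $\omega$ with the law of $W\setminus I$, draw $\tau$ independently and uniformly from $(0,1)$, and set $U=\{T\subseteq I:a(T\cup\omega)>\tau\}$. By Lemma~\ref{lem:mono}, $U$ is a trigger and each of its members has $V(T)\ge c+h$. Since $W\cap I$ and $W\setminus I$ are independent,
\begin{equation}
P(U)\le\mu,\qquad x=\E\,P(U),\qquad y_i=\E\,y_i(U)\quad(i\in I).\label{eq:mixture}
\end{equation}

We use the inequality of \citet{loomis} in the following form. If $E\subseteq[0,1]^j$ is a finite union of boxes and $E_i$ is its projection along coordinate $i$, then the volumes satisfy $|E|^{j-1}\le\prod_{i=1}^j|E_i|$.

\begin{lemma}\label{lem:lw}
Let $U$ be a trigger, and write $\nu=1-P(U)=e^{-\Lambda}$. There are numbers $\lambda_i\ge0$, $i\in I$, such that
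\[
\sum_{i\in I}\lambda_i\ge\Lambda,\qquad z_iy_i(U)=\nu(e^{\lambda_i}-1),\qquad z_i\ge1-e^{-\lambda_i}.
\]
\end{lemma}
\begin{proof}
The claim is trivial if $I=\emptyset$. Otherwise, note that $\nu\ge\Prob(X=\emptyset)>0$. Put $\nu_i=\Prob(X\setminus i\notin U)\ge\nu$ and $\lambda_i=\log(\nu_i/\nu)$. By independence, $\nu_i-\nu=z_iy_i(U)$, which is the second claim. Since $y_i(U)\le\nu_i$, we have $\nu\ge(1-z_i)\nu_i$, which is the third. Now represent $X$ as $\{i:\xi_i<z_i\}$ with $\xi$ uniform on $[0,1]^I$. The event $X\notin U$ has volume $\nu$. Its projection along $i$ has volume $\nu_i$, because $U$ is closed under supersets. Thus $\prod_i\nu_i\ge\nu^{|I|-1}$, which is the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Set $\lambda_i=0$ for $i\notin I$. Lemma~\ref{lem:lw} and Jensen's inequality give
\[
\sum_{i\in I}z_iy_i(U)\ge n\nu(e^{\Lambda/n}-1)=P(U)-\Phi_n(P(U)).
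\]
Average over $U$, using \eqref{eq:mixture} and the monotonicity of $\varphi_n$. Active laboratories outside $I$ contribute nonnegative terms, so
\begin{equation}
\sum_{i=1}^n z_iy_i\ge\bigl(1-\varphi_n(\mu)\bigr)x.\label{eq:pivotal}
\end{equation}
Each active laboratory has a reporting type with $k_i>0$. For that type, $L_i\sigma_i\ge k_i+K_{it}y_i>L_idy_i$, because $y_i\ge0$. Hence $\sum_iz_i\sigma_i>d\sum_iz_iy_i$. Equations \eqref{eq:change} and \eqref{eq:pivotal} yield $\Delta<dx\varphi_n(\mu)$, and $x\le\mu\le\beta$ gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:five}: sufficiency]
Write $\alpha_i=p_i/(4+p_i)$, so that $\sum_i\alpha_i\le1$.

\emph{Step 1. What a reporting rate reveals.} An active laboratory has $y_i\ge0$. Since $K_{it}\ge L_id$ and $C_i>L_i(\sigma_i+d)$,
\[
0<z_i\le p_i\frac{b_i-K_{iL}y_i}{C_i}<p_i\frac{\sigma_i-dy_i}{\sigma_i+d}.
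\]
Thus $z_i<p_i$, and rearranging gives
\begin{equation}
\frac{\sigma_i}{d}>\frac{p_iy_i+z_i}{p_i-z_i}.\label{eq:reveal}
\end{equation}
Equivalently, $z_i\sigma_i>d\,G_i(y_i)$, where
\[
G_i(y)=z_iy+\frac{z_i^2(1+y)}{p_i-z_i}.
\]
Each $G_i$ is affine in $y$ and nonnegative for $y\ge0$. By \eqref{eq:change} and \eqref{eq:mixture}, it suffices to prove that $\sum_{i\in I}G_i(y_i(U))\ge P(U)$ for every trigger $U$.

\emph{Step 2. A bound for each laboratory.} Take $\nu$ and $\lambda_i$ from Lemma~\ref{lem:lw}, and put $g_i=z_iy_i(U)=\nu(e^{\lambda_i}-1)$. From $z_i\ge1-e^{-\lambda_i}$ we obtain
\[
\frac{z_i^2}{1-z_i}\ge e^{\lambda_i}+e^{-\lambda_i}-2\ge\lambda_i^2,\qquad
\frac{z_ig_i}{1-z_i}\ge\nu(e^{\lambda_i}-1)^2\ge\nu\lambda_i^2.
\]
Also $p_i-z_i\le p_i(1-z_i)$ and $g_i\ge\nu(\lambda_i+\lambda_i^2/2)$. Therefore
\[
G_i(y_i(U))\ge\nu\lambda_i+\Bigl(\frac\nu2+\frac{1+\nu}{p_i}\Bigr)\lambda_i^2
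\ge\nu\lambda_i+\frac{2+3\nu}{10}\cdot\frac{\lambda_i^2}{\alpha_i}.
\]
The last inequality holds because the two coefficients of $\lambda_i^2$ differ by $(1-\nu)(1/p_i-1)/5\ge0$.

\emph{Step 3. Summation.} By the Cauchy--Schwarz inequality and $\sum_i\alpha_i\le1$, we have $\sum_{I}\lambda_i^2/\alpha_i\ge(\sum_I\lambda_i)^2\ge\Lambda^2$. Hence
\[
\sum_{i\in I}G_i(y_i(U))\ge\nu\Bigl[\Lambda+\frac{\Lambda^2(2e^\Lambda+3)}{10}\Bigr]
=\nu\Bigl[\Lambda+\frac{\Lambda^2}{2}+\sum_{j\ge3}\frac{\Lambda^j}{5\,(j-2)!}\Bigr].
\]
Since $j(j-1)\ge5$ for $j\ge3$, the bracket is at least $e^\Lambda-1$. The sum is thus at least $1-\nu=P(U)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}: sufficiency]
Let $W$, $z_i$, and $z_{it}$ refer to public warnings. A public warning pays $(1-\rho)L_i\sigma_i-K_{it}y_i$ more than a confidential report. If $y_i\le0$, the confidential report is therefore never used. If $y_i>0$ and type $(H,k)$ weakly prefers a public warning to both alternatives, then type $(L,k)$ strictly does. Thus \eqref{eq:selection} still holds. This was the only property of sender behavior used in Lemma~\ref{lem:mono}, so that lemma and \eqref{eq:pivotal} remain valid.

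If $z_i>0$, then $m_i>0$, so some advanced type warns publicly. Hence $(1-\rho)L_i\sigma_i\ge K_{iH}y_i$. Since $K_{iH}>L_id$, $y_i\ge0$, and $\sigma_i>0$, it follows that $(1-\rho)\sigma_i>dy_i$. If some $z_i>0$, we conclude that
\[
\sum_iz_i\sigma_i>\frac{1-\varphi_n(\bar\beta)}{1-\rho}\,dx\ge dx.
\]
Confidential reports only add mitigation, so $\Delta<0$. If every $z_i=0$, then $x=0$. Types with evidence and $k_i<\rho L_i\sigma_i$ then report confidentially, and again $\Delta<0$.
\end{proof}

\section{Economies that show the bounds to be sharp}\label{app:examples}
In all constructions, $v=1$ if some laboratory is advanced and $v=0$ otherwise. Any $c,h>0$ are consistent with $B$ sharing in the accident: take $d_0=0$, a direct acceleration cost $c$, and an accident loss $h/d$. Multiplying $d$, the $\sigma_i$, the $J_{it}$, and the reporting costs by a common factor leaves incentives and $\Delta/d$ unchanged. We can therefore keep $\pi\in[0,1]$ by taking $\pi^0=1/2$ and a small factor.

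\begin{lemma}[Full disclosure]\label{lem:full}
Let $n\ge2$ independent laboratories be identical except possibly for their rewards, with $k_i\sim U[0,C]$, and assume \eqref{eq:domain}. Fix $\underline z\in(0,p)$ and $\delta>0$, and put $\theta=(1-\underline z)^{n-1}$. Suppose that for every $i$
\begin{gather}
C<b_i-K_H\theta,\qquad C\le b_i(1-K_L/K_H),\label{eq:cheap}\\
1-c-h=(1+\delta)(1-q)(1-q_0)^{n-1}.\label{eq:threshold}
\end{gather}
Then there is an equilibrium in which all evidence is disclosed and $B$ pursues exactly when $W\ne\emptyset$. It is the only fully active equilibrium if, in addition,
\begin{equation}
np\le1,\qquad(1-p)^{n-1}\ge\tfrac12,\qquad p(1-p)^{n-1}\ge(1+\delta)\,\underline z\,\theta.\label{eq:unique}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1. Existence.} Under the proposed strategies, $y_i=(1-p)^{n-1}<\theta$. By \eqref{eq:cheap}, every type with evidence strictly prefers to warn. For $W\ne\emptyset$,
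\[
1-V(W)=(1-q)^{|W|}(1-q_0)^{n-|W|}<1-c-h,
\]
while $V(\emptyset)<\E v<c$. The proposed strategy is thus $B$'s unique best response to full disclosure.

\emph{Step 2. Withholding requires $y_i>\theta$.} Assume \eqref{eq:unique} and take any fully active equilibrium. By Lemma~\ref{lem:mono}, $m_i>0$, so $y_i<b_i/K_H$. Then \eqref{eq:cheap} gives $b_i-K_Ly_i>C$, so low-progress types always disclose their evidence. Bayes' rule yields
\begin{equation}
1-V(\{i\})=(1-q)(1-q_0)^{n-1}\,\frac{p(1-p)^{n-1}}{\Prob(W=\{i\})}.\label{eq:single}
\end{equation}
Let $T=\{i:z_i<p\}$, and suppose that $T\neq\emptyset$. Each $i\in T$ has $b_i-K_Hy_i<C$, and hence $y_i>\theta>1/2$.

\emph{Step 3. Every reporting rate is at least $\underline z$.} Let $i$ minimize $z_i$, so that $i\in T$. If $a(\{i\})=0$, then
\[
y_i\le\Prob(W\setminus i\ne\emptyset)\le1-(1-p)^{n-1}\le\tfrac12,
\]
contrary to Step~2. Thus $V(\{i\})\ge c+h$. By \eqref{eq:threshold}--\eqref{eq:single},
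\[
z_i(1-z_i)^{n-1}\ge\Prob(W=\{i\})\ge\frac{p(1-p)^{n-1}}{1+\delta}\ge\underline z(1-\underline z)^{n-1}.
\]
The function $z(1-z)^{n-1}$ is strictly increasing on $[0,1/n]$, so $z_i\ge\underline z$.

\emph{Step 4. Some laboratory in $T$ has $y_i\le\theta$.} For $j\notin T$, we have $\Prob(W=\{j\})\ge p(1-p)^{n-1}$, so $V(\{j\})>c+h$. Since $V$ is nondecreasing, $a(W)=1$ whenever $W\not\subseteq T$. That event is independent of the messages of laboratories in $T$. Put $Z=\sum_{i\in T}z_i\le1$, and sum the identity $z_i(1-z_i)y_i=\E[a(W)(\ind_{\{i\in W\}}-z_i)]$ over $T$. Using $a(\emptyset)=0$,
\begin{align*}
\sum_{i\in T}z_i(1-z_i)y_i&=\E\bigl[\ind_{\{W\subseteq T\}}\,a(W)(|W|-Z)\bigr]
\le\E\bigl[\ind_{\{\emptyset\ne W\subseteq T\}}(|W|-Z)\bigr]\\
&=Z\Prob(W=\emptyset)=\sum_{i\in T}z_i(1-z_i)\prod_{j\ne i}(1-z_j)\le\theta\sum_{i\in T}z_i(1-z_i).
\end{align*}
This contradicts Step~2. Hence $T=\emptyset$, and Step~1 determines $B$'s strategy.
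\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp} and necessity in Proposition~\ref{prop:conf}]
Choose $P\in(0,\bar\beta)$, and define $p$ by $1-(1-p)^n=P$. Choose $\underline z\in(0,p)$ and $\sigma>d\theta$. Set $L_i=1$, $s_i=0$, and $J_L=0$. Taking first $J_H>0$ and then $C>0$ small enough ensures \eqref{eq:cheap}. Positive rewards only relax those inequalities.

Fix $\delta>0$, and define $c+h$ by \eqref{eq:threshold}. As $q\to1$ and $q_0\to0$, we have $c+h\to1$ and $\E v\to P$. We can therefore choose $q$, $q_0$, and $c$ so that $\E v<c<c+h$ and $\beta\le\bar\beta$. The equilibrium of Lemma~\ref{lem:full} has $\Delta=dP-np\sigma$. As $\underline z\uparrow p$ and $\sigma-d\theta\downarrow0$,
\[
\Delta/d\longrightarrow P-np(1-p)^{n-1}=\Phi_n(P).
\]
Taking $P$ close to $\bar\beta$ proves the first claim of the theorem. If $\bar\beta\le1/2$, then $(1-p)^n>1/2$ and $np\le-n\log(1-p)<\log2<1$. It follows that $\underline z\theta<p(1-p)^{n-1}$, so \eqref{eq:unique} holds if $\delta$ is chosen small enough. This proves the second claim.

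For Proposition~\ref{prop:conf}, the inequality $\rho<\varphi_n(\bar\beta)$ implies $n\ge2$. Choose $P<\bar\beta$ with $\rho<\varphi_n(P)$. Repeat the construction with $(1-\rho)\sigma>d\theta$, and with $J_H$ and $C$ so small that also $C<(1-\rho)\sigma-K_H\theta$. Every type with evidence then strictly prefers a public warning to both alternatives. In the same limit,
\[
\frac\Delta d\longrightarrow P\Bigl(1-\frac{1-\varphi_n(P)}{1-\rho}\Bigr)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:five}: necessity]
\emph{Step 1. Implementing given reporting rates.} Take any $z_i\in(0,p_i)$, put $y_i=\prod_{j\ne i}(1-z_j)$, and take any $\sigma_i$ satisfying \eqref{eq:reveal}. We construct an equilibrium with these reporting rates and $a(W)=\ind_{\{W\ne\emptyset\}}$.

Set $q_{0i}=1/2$ and $q_i=q$. Since $1-\E v\ge2^{-n}\prod_i(1-p_i)$ for every $q$, we can fix $q\in(1/2,1)$ with $q>\E v$. Set $L_i=1$, $J_{iL}=0$, $J_{iH}=J$, and
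\begin{equation}
C_i=\frac{p_i\,[\sigma_i-(d+qJ)y_i]}{z_i}.\label{eq:support}
\end{equation}
At $J=0$, inequality \eqref{eq:reveal} gives $C_i>\sigma_i+d$ and $\sigma_i>dy_i$. For small $J>0$, condition \eqref{eq:uniform} therefore holds and both reporting cutoffs lie in $(0,C_i)$. By \eqref{eq:support}, laboratory $i$'s best response then warns with probability exactly $z_i$.

As $J\to0$, each $m_i\to q$. For small $J$ we can thus choose $\E v<c<c+h<\min_im_i$. Every nonempty $W$ has $V(W)\ge\min_im_i>c+h$. By iterated expectations, $V(\emptyset)<\E v<c$. Hence $B$'s strategy is optimal.

\emph{Step 2. Choosing harmful rates.} Let $A=\sum_i\alpha_i>1$, where $\alpha_i=p_i/(4+p_i)$, and set $z_i=\eta\alpha_i$ for small $\eta>0$. Here $x-\sum_iz_iy_i=\Prob(|W|\ge2)$. As each $\sigma_i$ decreases to its bound in \eqref{eq:reveal}, $\Delta/d$ converges to
\begin{align*}
\Prob(|W|\ge2)-\sum_i\frac{z_i^2(1+y_i)}{p_i-z_i}
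&=\frac{\eta^2}{2}\Bigl[A^2-\sum_i\alpha_i^2\Bigl(1+\frac4{p_i}\Bigr)\Bigr]+O(\eta^3)\\
&=\frac{\eta^2}{2}A(A-1)+O(\eta^3).
\end{align*}
Fix $\eta$ so that this is positive, and then take each $\sigma_i$ close enough to its bound.
\end{proof}

\section{The common hazard}\label{app:common}
\begin{proof}[Proof of Proposition~\ref{prop:common}]
In this proof, $x$, $z_i$, $y_i$, $m_i$, and $\ell_i$ are conditional on $r=1$. Messages are independent given $r=1$, and $\Delta=p(dx-\sum_iz_i\sigma_i)$. The constructions use the conventions of Appendix~\ref{app:examples}.

\emph{Step 1. General costs.} Pursuit requires $V(W)\ge c+h$, so Markov's inequality gives $\Delta\le d\beta$. For the converse, take $p<\bar\beta$ and two identical laboratories whose costs are always below $L_i\sigma$. Let both always disclose, and let $B$ pursue after any warning. Then $y_i=0$, so disclosure is optimal. After an off-path single warning, let $B$ assign probability $q$ to the sender being advanced. Its strategy is optimal if $\E v<c<c+h<q$. Taking $q$ and $c+h$ near one and $q_0$ near zero makes this possible with $\beta\le\bar\beta$. Now $\Delta=p(d-2\sigma)$, which approaches $d\bar\beta$ as $\sigma\downarrow0$ and $p\uparrow\bar\beta$.

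\emph{Step 2. Three laboratories under \eqref{eq:uniform}.} Every active laboratory has $y_i\ge0$. Otherwise $z_{iH}>z_{iL}$, so $m_i>\ell_i$. Equation \eqref{eq:diff} holds for nonempty $W$, and its expectation is positive because \eqref{eq:selection} and \eqref{eq:uniform} keep all posteriors on $H$ below one. So $a(W\cup i)\ge a(W)$ for nonempty $W$. The same holds for $W=\emptyset$ by assumption, contradicting $y_i<0$.

The derivation of \eqref{eq:reveal} now applies with $p_i=1$. Add inactive laboratories if necessary so that $n=3$. Put $o_i=z_i/(1-z_i)$ and $o^W=\prod_{i\in W}o_i$, and label the laboratories so that $o_1\le o_2\le o_3$. If $\Delta\ge0$, then
\begin{equation}
x>\sum_io_i(y_i+z_i).\label{eq:contra}
\end{equation}
In particular, $o_3^2/(1+o_3)=o_3z_3<1$, so $o_3<2$. Each set $W$ has probability $o^W/\prod_j(1+o_j)$. Multiply \eqref{eq:contra} by $\prod_j(1+o_j)$ and collect the terms for each $W$ to obtain
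\begin{equation}
\sum_Wa(W)\,o^W\,\Gamma(W)>\sum_W\bigl(1-a(W)\bigr)\,o^W\sum_{i\notin W}o_i^2\ \ge\ \sum_io_i^2,\label{eq:three}
\end{equation}
where $\Gamma(W)=1-|W|-\sum_{i\in W}o_i+\sum_{i\notin W}o_i$. The last inequality keeps only the term $W=\emptyset$. On the left, only singletons and $\{1,2\}$ can contribute positively.

If $o_3\le o_1+o_2$, then $\Gamma(\{1,2\})<0$ and each singleton has $\Gamma\ge0$. The left side is at most $(\sum_io_i)^2-2\sum_io_i^2\le\sum_io_i^2$, contradicting \eqref{eq:three}.

If $o_3>o_1+o_2$, then $\Gamma(\{3\})<0$, and the other two singletons contribute at most $o_3(o_1+o_2)-(o_1-o_2)^2$. The pair has $\Gamma(\{1,2\})=o_3-1-o_1-o_2$. When this is positive, $o_3<2$ implies $o_1+o_2<1<o_3$, so $o_1o_2<o_3$. In all cases the pair contributes at most $o_3(o_3-o_1-o_2)$. The left side is thus at most $o_3^2$, again a contradiction. Hence $\Delta<0$.

\emph{Step 3. Four or more laboratories.} Let $B$ pursue exactly when $|W|=1$, and let identical laboratories warn with a small probability $z$. Then
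\[
x=nz(1-z)^{n-1},\qquad y=(1-z)^{n-2}(1-nz)>0.
\]
We have $(y+z)/(1-z)=1-(2n-4)z+O(z^2)$ and $(1-z)^{n-1}=1-(n-1)z+O(z^2)$. For $n\ge4$ and small $z$, we can therefore choose $\sigma$ with
\[
\frac{y+z}{1-z}<\frac\sigma d<(1-z)^{n-1}.
\]
The right inequality gives $\Delta>0$. Fix $q\in(0,1)$, $L_i=1$, $J_L=0$, and a small $J_H=J>0$. By the left inequality, formula \eqref{eq:support} with $p_i=1$ implements the rate $z$ within \eqref{eq:uniform}.

Since $y>0$, we have $0<m<q<\ell<1$. After $j\ge1$ warnings, $B$'s expected gain is $V_j=1-(1-m)^j(1-\ell)^{n-j}$, which is positive and strictly decreasing in $j$. Choose $V_2<c<c+h<V_1$. None of these quantities depends on $p$ or $q_0$. Finally, $\E v\le p+nq_0$ and $V(\emptyset)\le\E v/(1-p)$, so both are below $c$ when $p$ and $q_0$ are small. Then \eqref{eq:domain} holds and $B$'s strategy is optimal.
\end{proof}

\end{document}
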